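\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,framed,algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ec}{E^{\mathrm{cmp}}}
\newcommand{\CC}{$\text{C}^2$}

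\begin{document}

\title{\Large The Asymptotically Exact Energy-Learning Tradeoff of Federated Edge Learning with Orthogonal Access and Smooth Polyak--{\L}ojasiewicz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{federated edge learning} (FEEL), devices spend energy on computing gradients and on uploading them. Existing designs for \emph{computation-and-communication resource management} (\CC RM) minimize this energy for a prescribed learning algorithm. This work determines the best accuracy attainable with a given energy and deadline when the algorithm, the codes and the resource management are all optimized. We consider i.i.d.\ data, mean-square smooth losses that satisfy the Polyak--{\L}ojasiewicz condition, heterogeneous CPU-GPU devices whose speeds are set by the server, and orthogonal access to static Gaussian channels. The downlink and the coding operations are free. The main finding is that a sample counts as $1-4^{-b}$ samples, where $b$ is the number of bits per model parameter that its device uploads after processing it. This yields a lower bound on the minimax excess loss, expressed by a convex program, that holds for every interactive protocol and every system size. A streaming protocol attains the bound up to a factor $1+o(1)$ when the number of devices, the model size and the local sample size grow together, with bandwidth and energy of constant order per device and parameter. The solution of the convex program is characterized by an equilibrium in energy rates, and the protocol derived from it ends each device's main upload with a burst of at least $0.55$ bit per parameter. We also show that computing first and transmitting afterwards can be strictly suboptimal, and obtain a closed-form tradeoff for identical devices in the wideband limit.
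\end{abstract}

\section{Introduction}
Training a model on data held by edge devices requires those devices to do most of the work. In \emph{federated edge learning} (FEEL), they compute gradients locally and send them to a server over a shared wireless uplink \cite{mcmahan,zeng}. Both tasks drain batteries, and both cost more when they are hurried. A basic question is therefore how accurate a model can be made with $E$ joules in $T$ seconds. The answer should not presuppose a number of rounds, a quantizer or an order of operations, because these are the designer's choices. In this work, we answer the question, including the leading constant, for large systems with orthogonal access and a standard class of smooth losses.

\subsection{Energy-Efficient Federated Learning}
Research on \emph{computation-and-communication resource management} (\CC RM) usually fixes a learning algorithm and then optimizes processor speeds, transmit powers, bandwidths and time allocations \cite{dinh,yang,mo}. Our starting point is the work of Zeng, Du, Huang and Leung \cite{zeng}, who treat devices with both a CPU and a GPU. Each device in their design computes a gradient and then uploads it at high resolution, an arrangement called \emph{\CC\ time division}. They characterize the best policy by equilibriums in energy rates.

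Two observations in \cite{zeng} motivate this paper. First, time division leaves ``spectrum holes'' while devices are still computing, and \cite{zeng} fills them by a greedy rule. Second, learning latency and energy trade off against each other, and \cite{zeng} leaves the form of this tradeoff open. The two issues are linked. A device could use a hole to describe a gradient that it has not finished computing. To find the true tradeoff, one must know what such early bits are worth.

\subsection{Learning under Communication Constraints}
The communication cost of distributed mean estimation is known up to constant or logarithmic factors \cite{duchi,braverman,cai}. Exact constants are known in special cases, such as scalar estimation from one-bit measurements \cite{kipnis}. The closest converse is that of Barnes and \"Ozg\"ur \cite{barnes}, who bound the Fisher information of an interactive transcript by a linear function of its mutual information. Their constant is sharp at vanishing rates, and the bound does not depend on when the samples are processed. A reduction from bit-constrained optimization to mean estimation appears in \cite{kim}. For nonconvex optimization with heterogeneous computation and communication times, Tyurin \emph{et al.} \cite{tyurin} find the optimal time up to a constant factor within a family of centralized methods with compression.

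Exact results are available in source coding. The factor $1-4^{-b}$, for observations that are all present at the outset, is familiar from the Gaussian CEO problem \cite{oohama,prabhakaran}. A causal version with a Gauss--Markov source is studied in \cite{kostina}. The entropy power inequality is an established tool for tracking a process over a rate-limited link \cite{nair,khina}. In these problems the source is given. In FEEL it is produced by computation, at a speed that costs energy and that the server may adapt to what it has received.

\subsection{Contributions}
To our knowledge, this is the first characterization of the energy-learning tradeoff of FEEL in which a converse over all learning algorithms and codes is matched in the leading constant. The model is given in Section~\ref{sec:model}. It has i.i.d.\ data, smooth Polyak--{\L}ojasiewicz losses, static channels, orthogonal access and server-controlled speeds, and it does not charge for the downlink or for coding. Fading, over-the-air aggregation and non-identical data distributions are not covered. The lower bounds in Theorems~\ref{thm:plan} and~\ref{thm:energy} hold at every system size, while the matching upper bounds hold in a large-system limit.
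\begin{itemize}
\item \textbf{Effective data size:} For prescribed time-varying speeds and uplink resources that meet a regularity condition, the minimax excess loss is asymptotic to $\sigma^2/(2\mu D)$. Here $\sigma^2$ is the gradient variance, $\mu$ is the Polyak--{\L}ojasiewicz constant, and $D$ counts each sample with weight $1-4^{-b}$, where $b$ is the number of bits per parameter that its device can upload afterwards (Theorem~\ref{thm:plan}). The law extends to layer-dependent gradient noise (Theorem~\ref{thm:layers}).
\item \textbf{Energy-learning tradeoff:} Under budgets on energy, time and bandwidth, the minimax excess loss is asymptotic to $\sigma^2/(2\mu D^*)$, where $D^*$ is the value of an explicit convex program (Theorem~\ref{thm:energy}). Adapting the resource management to the received signals gives no first-order gain.
\item \textbf{Structure of the optimal \CC RM:} The solution of the convex program is an equilibrium with exactly one spectrum hole, at the start of training. For identical devices with ample resources, computing first and transmitting afterwards loses a constant factor. With sufficiently many identical devices and a wide band, the energy needed for excess loss $\varepsilon$ is an explicit multiple of $\varepsilon^{-1}T^{-2/3}$.
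\end{itemize}

The converse uses the van Trees inequality \cite{gill}, the product structure of interactive transcripts \cite{braverman,barnes} and the entropy-power recursion of \cite{nair,khina}. Its new ingredient is a potential function that accommodates adaptive speeds and bandwidths. The protocol uses spherical quantization \cite{sakrison}, error feedback \cite{seide} and a variance-reduced correction \cite{johnson}; such a correction was used in \cite{frostig} to reach the optimal statistical constant on one machine. The convexification is related to ironing \cite{myerson} and to time sharing in spectrum optimization \cite{yu}.

\section{Models and Metrics}\label{sec:model}
The system has one server and $K$ devices, and it trains a model $\w\in\mathbb{R}^d$ during the interval $[0,T]$.

\subsection{Federated Learning Model}
Each device has its own stream of samples, and all samples are i.i.d. The goal is to minimize $F(\w)=\E\,\ell(\w;z)$, whose infimum is $F^*$. A device accesses its data through \emph{evaluations}. One evaluation returns $\nabla\ell(\w;z)$ at a point $\w$ of the device's choice, for either its next unused sample or a sample that it has used before. Fix constants $0<\mu\le\beta$ and $\sigma,\Delta>0$.

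\begin{assumption}\label{as:loss}
(\emph{Loss Class}). An \emph{instance} is a loss $\ell$ and a data distribution such that $\E\nabla\ell(\w;z)=\nabla F(\w)$, $F(\mathbf{0})-F^*\le\Delta$, and the following hold for all $\w,\w'$:
\begin{itemize}
\item (Smoothness). $\E\|\nabla\ell(\w;z)-\nabla\ell(\w';z)\|^2\le\beta^2\|\w-\w'\|^2$.
\item (Polyak--{\L}ojasiewicz Condition). $\|\nabla F(\w)\|^2\ge2\mu\,(F(\w)-F^*)$.
\item (Variance Bound). $\E\|\nabla\ell(\w;z)-\nabla F(\w)\|^2\le\sigma^2$.
\end{itemize}
\end{assumption}
The second condition holds for all $\mu$-strongly convex functions and for some nonconvex ones \cite{karimi}.

\subsection{Model of Heterogeneous Computing}
We use the processor model of \cite{zeng}. An evaluation takes $N_{\sf FLOP}$ operations. At $x$ operations per second, the CPU of device $k$ draws power $C_kx^3$ and its GPU draws $G_kx^3$. With the optimal workload partition \cite[Proposition~1]{zeng}, a speed of $f$ evaluations per second requires
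\begin{equation}
\text{(Computation power)}\quad \frac{f^3}{v_k^2},\qquad v_k=\frac{C_k^{-1/2}+G_k^{-1/2}}{N_{\sf FLOP}^{3/2}}.
\end{equation}
No energy or time is charged for other processing, including quantization and coding.

\subsection{Multiple-Access Model}
An uplink of bandwidth $B$ provides $2B$ real channel uses per second, each assigned to at most one device. An input $x$ from device $k$ costs energy $x^2$. It is received as $h_kx$ plus independent $\mathcal{N}(0,N_0/2)$ noise, where the gain $h_k>0$ is fixed and known. With bandwidth $B_k$ and power $P_k$, the capacity in nats per second is
\begin{equation}
r_k(B_k,P_k)=B_k\ln\Big(1+\frac{h_k^2P_k}{N_0B_k}\Big),\qquad r_k(0,P_k)=0.
\end{equation}
This function is concave, nondecreasing and homogeneous of degree one. The downlink is noiseless and free, and all parties have shared randomness.

\subsection{Performance Metric}
A \emph{protocol} chooses any finite partition $0=t_0<\dots<t_J=T$ into slots of lengths $\tau_j=t_j-t_{j-1}$. Let $\cY_j$ denote the shared randomness together with all channel outputs in slots $1,\dots,j$. It is available to every party at time $t_j$. Slot $j$ proceeds as follows.
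\begin{itemize}
\item[1)] As a function of $\cY_{j-1}$, the server assigns each device a speed $f_{k,j}\ge0$ and a number $s_{k,j}$ of channel uses, with $\sum_ks_{k,j}\le2B\tau_j$. The speeds have some finite upper bound, which may depend on the protocol.
\item[2)] Device $k$ sends $\bX_{k,j}\in\mathbb{R}^{s_{k,j}}$, an arbitrary function of $\cY_{j-1}$ and the evaluations that it completed by time $t_{j-1}$.
\item[3)] Meanwhile it computes. By time $t_j$ it has completed $\lfloor n_{k,j}\rfloor$ evaluations, where $n_{k,j}=\sum_{i\le j}f_{k,i}\tau_i$.
\end{itemize}
The final model $\hat\w$ is a function of $\cY_J$. This definition includes local training, device scheduling, dynamic spectrum sharing, and analog or digital coding with feedback.

The \emph{risk} of a protocol is the supremum of $\E[F(\hat\w)-F^*]$ over all instances. Our metric $\cR^*(E,T)$ is the infimum of the risk over protocols that satisfy, on every instance,
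\begin{equation}
\text{(Energy constraint)}\quad \E\sum_{k,j}\Big(\frac{f_{k,j}^3\tau_j}{v_k^2}+\|\bX_{k,j}\|^2\Big)\le E.
\end{equation}
Asymptotic statements refer to the following regime, in which $n$ is the order of the number of samples processed per device.

\begin{assumption}\label{as:large}
(\emph{Large Systems}). The parameters $T,N_0,\mu,\beta,\sigma,\Delta$ are fixed, $h_k=\Theta(1)$, and $n,K,d\to\infty$ with $\min\{n,K,d\}/\ln^4(nK)\to\infty$. All order relations are uniform in $k$.
\end{assumption}
For example, $n$, $K$ and $d$ may be any positive powers of a common growing parameter.

\section{Learning with Given \CC\ Resources}
In this section the resources are prescribed, and only the learning algorithm and the codes are optimized. The results do not depend on the power model of the processors.

\subsection{Problem Formulation}
A \emph{plan} $\Pi$ consists of deterministic nonnegative step functions $f_k(t),B_k(t),P_k(t)$ with $\sum_kB_k(t)\le B$. A protocol \emph{obeys} $\Pi$ if these functions are constant on each of its slots and, on slot $j$,
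\[
f_{k,j}\le f_k,\qquad s_{k,j}\le2B_k\tau_j,\qquad \E\|\bX_{k,j}\|^2\le P_k\tau_j.
\]
Let $\cR(\Pi)$ be the infimum of the risk over such protocols. A sequence of plans is \emph{regular} if all steps lie on one fixed finite partition of $[0,T]$, and $f_k=\Theta(n)$ and $B_k,P_k=\Theta(d)$ on every step.

\begin{definition}
(\emph{Effective Data Size}). The \emph{remaining budget} of device $k$ at time $t$ and the \emph{effective data size} of a plan are
\begin{equation}\label{eq:D}
u_k(t)=\frac2d\int_t^Tr_k\big(B_k(s),P_k(s)\big)\,ds,\qquad
D(\Pi)=\sum_{k=1}^K\int_0^Tf_k(t)\big(1-e^{-u_k(t)}\big)\,dt.
\end{equation}
\end{definition}
If device $k$ can upload $b$ bits per parameter after time $t$, then $e^{-u_k(t)}=4^{-b}$.

\subsection{Limits of Arbitrary Protocols}
The lower bounds use the instances
\begin{equation}\label{eq:hard}
\ell(\w;z)=\frac\mu2\|\w-z\|^2,\quad z\sim\mathcal{N}(\bth,\varsigma^2\mathbf{I}),\quad \bth\in[-\kappa,\kappa]^d,\quad \varsigma^2=\frac{\sigma^2}{\mu^2d},\quad \kappa^2=\frac{2\Delta}{\mu d}.
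\end{equation}
They satisfy Assumption~\ref{as:loss}, and $F(\w)-F^*=\frac\mu2\|\w-\bth\|^2$. Write the $i$-th sample of device $k$ as $\bth+\varsigma(\bW_k(i)-\bW_k(i-1))$, where the $\bW_k$ are independent standard Brownian motions in $\mathbb{R}^d$. Given a protocol, let $\bar n$ be a deterministic integer upper bound on all $n_{k,J}$, and put
\begin{equation}
\bS=\sum_k\bW_k(\bar n),\qquad \cI(\bth)=\frac1d\,\E_{\bth}\big\|\E_{\bth}[\bS\mid\cY_J]\big\|^2.
\end{equation}
Thus $\cI$ is the server's Fisher information about $\bth$, measured in samples.

\begin{lemma}\label{lem:vt}
(\emph{Van Trees Bound}). The risk of every protocol is at least
\[
\frac{\sigma^2}{2\mu\,(\sup_{\bth}\cI(\bth)+D_0)},\qquad\text{where } D_0=\frac{\pi^2\sigma^2}{2\mu\Delta}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vt}.
\end{proof}

The next lemma is the main step of the converse. The speeds in it may be random.

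\begin{lemma}\label{lem:info}
(\emph{Information Bound}). Fix a protocol and $\bth$. Let $B_k,P_k$ be deterministic and constant on each slot, with $\E s_{k,j}\le2B_k\tau_j$ and $\E\|\bX_{k,j}\|^2\le P_k\tau_j$ on slot $j$. Define $u_k$ by \eqref{eq:D}. Then, for all constants $\xi_{k,j}\ge0$,
\begin{equation}\label{eq:info}
\cI(\bth)\le\sum_{k,j}\E\,\sup_{u\ge0}\Big\{f_{k,j}\tau_j(1-e^{-u})-\xi_{k,j}\big(u-u_k(t_j)\big)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

\subsection{Optimal Protocol}
The gradients need not be Gaussian, so we use a quantizer whose guarantees hold for every input.

\begin{lemma}\label{lem:quant}
(\emph{Spherical Quantizer}). For $\rho,\zeta>0$ and $m\ge3$, there is a randomized map $Q$ on $\mathbb{R}^m$ and a constant $c=c(m,\rho)\in[0,1]$ such that, for all $\x$,
\begin{equation}\label{eq:quant}
\E Q(\x)=c\x,\qquad \E\|Q(\x)\|^2\le c\|\x\|^2+\zeta^2.
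\end{equation}
Given the shared randomness, $Q(\x)$ is determined by an index with $\lceil e^{\rho m/2}\rceil$ possible values and an integer in $[0,\|\x\|/\zeta+1]$. For fixed $\rho$, $\liminf_{m\to\infty}c\ge1-e^{-\rho}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

A device streams its gradients by repeatedly quantizing the part of their running sum that it has not yet delivered.

\begin{lemma}\label{lem:stream}
(\emph{Streaming Rule}). Let $\bS_1,\dots,\bS_I$ be independent, with $\E\bS_j=a_j\g$ and $\E\|\bS_j-a_j\g\|^2\le\sigma^2a_j$. Let $Q_j$ be independent quantizers satisfying \eqref{eq:quant} with constants $c_j$. Starting from $\be_0=\mathbf{0}$, put
\begin{equation}\label{eq:stream}
\x_j=\be_{j-1}+\bS_j,\qquad \q_j=Q_j(\x_j),\qquad \be_j=\x_j-\q_j.
\end{equation}
Let $\pi_j=\prod_{i=j}^I(1-c_i)$, $D'=\sum_ja_j(1-\pi_j)$ and $a=\sum_ja_j$. Then $\E\sum_j\q_j=D'\g$ and
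\[
\E\Big\|\sum_j\q_j-D'\g\Big\|^2\le\sigma^2D'+C_I\big(a^2\|\g\|^2+\zeta^2\big),
\]
where $C_I$ depends only on $I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stream}.
\end{proof}

When $\g$ is small, the stream is thus as informative as an unquantized sum of $D'$ gradients. Algorithm~\ref{alg} first finds a point where the gradient is small. It then spends nearly all resources on estimating that one gradient, and finally converts the estimate into a model.

\begin{algorithm}[h]
\caption{Streamed FEEL (parameters in Appendix~\ref{app:plan})}\label{alg}
\begin{itemize}
\item \textbf{Phase I} (first slot): Starting from $\mathbf{0}$, run $M=\Theta(\ln(nK))$ rounds of quantized stochastic gradient descent. Broadcast the result $\w_0$.
\item \textbf{Phase II} (middle slots): Each device sums fresh gradients at $\w_0$ in each slot, applies \eqref{eq:stream}, and uploads $\q_j$ during the next slot. The server normalizes the sum of all uploads to obtain an estimate $\hat\g$ of $\nabla F(\w_0)$.
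\item \textbf{Phase III} (last slot): For $i=0,\dots,M-1$, the devices supply a quantized estimate $\hat\y_i$ of $\nabla F(\w_i)-\nabla F(\w_0)$. The server broadcasts $\w_{i+1}=\w_i-(\hat\g+\hat\y_i)/\beta$.
\end{itemize}
\textbf{Output:} $\w_M$ if $\|\w_M\|\le nK$, and $\mathbf{0}$ otherwise.
\end{algorithm}

The four lemmas lead to the first main result.

\begin{framed}
\begin{theorem}\label{thm:plan}
(\emph{Effective Data Size Law}). Consider the loss class of Assumption~\ref{as:loss}.
\begin{itemize}
\item[1)] For every system and every plan, $\cR(\Pi)\ge\dfrac{\sigma^2}{2\mu\,(D(\Pi)+D_0)}$.
\item[2)] Under Assumption~\ref{as:large}, every regular sequence of plans satisfies
\[
\cR(\Pi)=(1+o(1))\,\frac{\sigma^2}{2\mu\,D(\Pi)}.
\]
\end{itemize}
\end{theorem}
\end{framed}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\begin{remark}
(\emph{Value of Early Bits}). Each uploaded bit serves all the samples that its device has processed so far, and these samples do not compete for it. Bits sent during computation are therefore useful, although less so than later bits. In the present notation, the bound of \cite{barnes} gives every sample of device $k$ the weight $u_k(0)$. The exact weight $1-e^{-u_k(t)}$ also accounts for saturation and for timing.
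\end{remark}

\section{Energy-Efficient \CC\ Resource Management}
We now let the protocol choose its resources as well.

\subsection{Problem Formulation}
Let $\varphi(u)=(1-e^{-u})^{3/2}$. For any $\lambda>0$, Young's inequality gives
\begin{equation}\label{eq:young}
f\,(1-e^{-u})\le\frac{1}{3\lambda^2}\frac{f^3}{v_k^2}+\frac{2\lambda}{3}v_k\varphi(u),
\end{equation}
with equality for
\begin{equation}\label{eq:speed}
\text{(Optimal speed scaling)}\quad f=\lambda v_k\sqrt{1-e^{-u}}.
\end{equation}
Integrating \eqref{eq:young} and minimizing over $\lambda$ shows that a plan with computation energy at most $\Ec$ has
\begin{equation}\label{eq:holder}
D(\Pi)\le(\Ec)^{1/3}\Big(\sum_kv_k\int_0^T\varphi(u_k(t))\,dt\Big)^{2/3}.
\end{equation}
The function $\varphi$ is convex below $\ln(3/2)$ and strictly concave above it. The ratio $\varphi(u)/u$ is largest at the positive root $u^\circ$ of $e^u=1+3u/2$. The least concave majorant of $\varphi$ is therefore
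\begin{equation}
\bar\varphi(u)=\begin{cases}\gamma u,&u\le u^\circ,\\ \varphi(u),&u\ge u^\circ,\end{cases}
\qquad u^\circ\approx0.763,\quad \gamma=\frac{\varphi(u^\circ)}{u^\circ}\approx0.511.
\end{equation}
It is continuously differentiable, with $\bar\varphi'>0$ and $\bar\varphi(u)\le\min\{1,\gamma u\}$. Consider the following problem over measurable functions $B_k,P_k\ge0$, with $u_k$ as in \eqref{eq:D}:
\begin{equation*}
{\bf(P1)}\quad
\begin{aligned}
D^*(E,T)=\max_{\{B_k,P_k\}}\quad&(\Ec)^{1/3}A^{2/3}\\
\text{s.t.}\quad&\Ec=E-\sum_k\int_0^TP_k(t)\,dt\ge0,\\
&A=\sum_kv_k\int_0^T\bar\varphi(u_k(t))\,dt,\qquad \sum_kB_k(t)\le B.
\end{aligned}
\end{equation*}
Here $\Ec$ is affine and $A$ is concave in the variables. Their weighted geometric mean is concave, so {\bf P1} is a convex program.

\subsection{Energy-Learning Tradeoff}
Problem {\bf P1} relaxes the search for the best plan. The next theorem shows that it also bounds every adaptive protocol, and that the relaxation is tight in large systems.

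\begin{framed}
\begin{theorem}\label{thm:energy}
(\emph{Energy-Learning Tradeoff}). Consider the loss class of Assumption~\ref{as:loss}.
\begin{itemize}
\item[1)] For every system, $\cR^*(E,T)\ge\dfrac{\sigma^2}{2\mu\,(D^*(E,T)+D_0)}$.
\item[2)] Under Assumption~\ref{as:large}, suppose that $B=\Theta(Kd)$, $E=\Theta(Kd)$ and $v_k^2=\Theta(n^3/d)$. Then $D^*(E,T)=\Theta(nK)$ and
\[
\cR^*(E,T)=(1+o(1))\,\frac{\sigma^2}{2\mu\,D^*(E,T)}.
\]
This risk is attained by Algorithm~\ref{alg} with resources fixed in advance.
\end{itemize}
\end{theorem}
\end{framed}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

The scaling in part 2) keeps computation energy, transmit energy and bandwidth all relevant. It makes $n$ the order of the number of gradients that a device can compute for the energy of uploading one bit per parameter. The devices may all be different. Since $D^*(sE,T)\ge s^{1/3}D^*(E,T)$ for $s\ge1$, the theorem also determines the minimum energy for a target risk in this regime, up to a factor $1+o(1)$.

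\begin{remark}
(\emph{Final Burst}). The budget $u^\circ$ equals $0.55$ bit per parameter. The proof realizes the linear part of $\bar\varphi$ by staggering the devices so that, at slot boundaries, each remaining budget is either zero or at least $u^\circ$. Apart from an arbitrarily small share of the resources, a scheduled device therefore ends with a burst of at least $0.55$ bit per parameter. It computes at the speed \eqref{eq:speed} until that burst. A device with $u_k(0)<u^\circ$ in {\bf P1} is either left out or sends a single burst of size $u^\circ$. The constant depends on the cubic power law, but not on the channels, the processor coefficients or the learning task.
\end{remark}

\subsection{Properties of Optimal Policy}
For a feasible point of {\bf P1} with $\Ec,A>0$, let $\lambda=(\Ec/A)^{1/3}$ and define
\begin{equation}
\omega_k(t)=\frac{4\lambda^3v_k}{d}\int_0^t\bar\varphi'(u_k(s))\,ds,\qquad
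\nu_k(t)=\omega_k(t)\Big[\ln\frac{\omega_k(t)h_k^2}{N_0}\Big]^+-\Big[\omega_k(t)-\frac{N_0}{h_k^2}\Big]^+.
\end{equation}
The first quantity is the computation energy saved per nat uploaded at time $t$. The second is the net energy saved per unit of spectrum, a time-dependent counterpart of the energy-bandwidth rate in \cite{zeng}.

\begin{proposition}\label{prop:eq}
(\emph{Energy Rate Equilibrium}). Problem {\bf P1} has a maximizer. A feasible point with $\Ec,A>0$ is a maximizer if and only if, for almost every $t$:
\begin{itemize}
\item[1)] $P_k(t)=B_k(t)\,[\omega_k(t)-N_0/h_k^2]^+$ for all $k$;
\item[2)] if $\max_k\nu_k(t)>0$, then the whole band is assigned to devices that attain this maximum.
\end{itemize}
In particular, a maximizer has a time $t^\circ\in(0,T)$ such that, almost everywhere, nothing is transmitted before $t^\circ$ and the whole band is in use after $t^\circ$.
\end{proposition}
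\begin{proof}
See Appendix~\ref{app:eq}.
\end{proof}

\begin{remark}
(\emph{\CC\ Aware Scheduling}). Since $\omega_k\le4\lambda^3v_k\gamma T/d$, a device never transmits in a maximizer if $v_kh_k^2\le dN_0/(4\lambda^3\gamma T)$. Devices are thus screened by the product $(C_k^{-1/2}+G_k^{-1/2})h_k^2$.
\end{remark}

Call a plan \emph{one-shot} if each device $k$ has a time $T_k$ such that it computes only before $T_k$ and transmits only after $T_k$. This is a single \CC\ time division with arbitrary workloads and spectrum sharing. If the devices are identical, then by concavity {\bf P1} has a maximizer that treats them alike. Its budget $u^*(t)$ can be chosen to depend only on $T$, $h^2/N_0$, $B/(Kd)$ and $E/(Kd)$.

\begin{proposition}\label{prop:oneshot}
(\emph{Suboptimality of One-Shot Plans}). Suppose that the devices are identical and $u^*(0)>u^\circ$. The latter holds whenever $B/(Kd)$ and $E/(Kd)$ are large enough. Then there is $c_0>0$, depending only on the four parameters above, such that every one-shot plan with energy at most $E$ has $D(\Pi)\le(1-c_0)D^*(E,T)$.
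\end{proposition}
\begin{proof}
See Appendix~\ref{app:oneshot}.
\end{proof}
By Theorem~\ref{thm:plan}, no choice of algorithm or code can recover this loss.

\subsection{Discussion on the Scaling Law}
\begin{proposition}\label{prop:wide}
(\emph{Wideband Tradeoff}). Let $\chi=\max_kv_kh_k^2$. For every system,
\begin{equation}\label{eq:wide}
D^*(E,T)\le\frac E3\Big(\frac{4\gamma\chi T}{dN_0}\Big)^{2/3}.
\end{equation}
If the devices are identical and $K\ge4Eh^2/(3u^\circ dN_0)$, then $D^*$ tends to this bound as $B\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}
In the latter case, take the large-system limit and then let $B/(Kd)$ grow. The minimum energy for risk $\varepsilon$ satisfies
\begin{equation}
E\sim\frac{3\sigma^2}{2\mu\varepsilon}\Big(\frac{dN_0}{4\gamma\chi T}\Big)^{2/3},
\end{equation}
and two thirds of it is spent on transmission. At fixed accuracy, the latency scales as $E^{-3/2}$. This is a scaling law of the kind asked for in \cite[Section~III-D]{zeng}.

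\begin{remark}
(\emph{Cost of High Resolution}). Suppose that a plan gives each transmitting device at least $b$ bits per parameter in total. Then $\varphi(u_k(t))\le u_k(0)/(2b\ln2)$, so $D(\Pi)$ obeys \eqref{eq:wide} with $\gamma$ replaced by $1/(2b\ln2)$. In the regime above, such a plan needs at least $(2\gamma b\ln2)^{2/3}$ times the minimum energy. The factor is about $5$ for one $16$-bit upload and about $23$ for ten.
\end{remark}

\section{Extension: Layer-Dependent Gradient Noise}
Gradient noise is often spread unevenly over a model. Divide the coordinates into a fixed number of layers of sizes $d_l=\Theta(d)$. Replace the variance bound in Assumption~\ref{as:loss} by a known, fixed bound $\sigma_l^2>0$ for each layer $l$. A \emph{splitting} of a plan writes the capacity of device $k$ at time $t$ as $\sum_lr_{k,l}(t)$, with measurable $r_{k,l}\ge0$. Define
\[
u_{k,l}(t)=\frac2{d_l}\int_t^Tr_{k,l}(s)\,ds,\qquad D_l=\sum_k\int_0^Tf_k(t)\big(1-e^{-u_{k,l}(t)}\big)\,dt.
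\]

\begin{theorem}\label{thm:layers}
(\emph{Layered Law}). For this loss class, under Assumption~\ref{as:large}, every regular sequence of plans satisfies
\[
\cR(\Pi)=\frac{1+o(1)}{2\mu}\,\inf_{\text{splittings}}\ \sum_l\frac{\sigma_l^2}{D_l}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:layers}.
\end{proof}
The minimization is convex. The theorem shows that coding jointly across layers gives no first-order gain.

\appendix

\subsection{Proof of Lemma~\ref{lem:vt}}\label{app:vt}
We follow the van Trees argument \cite{gill} on the instances \eqref{eq:hard}. Projecting $\hat\w$ onto $[-\kappa,\kappa]^d$ does not increase its error, so we may take it to be bounded. The protocol depends on $\bth$ only through the first $\bar n$ samples of each device, whose score is $\bS/\varsigma$. With $\hat\bS=\E_{\bth}[\bS\mid\cY_J]$, which has mean zero, this gives
\[
\partial_{\theta_i}\E_{\bth}\hat w_i=\E_{\bth}\big[(\hat w_i-\theta_i)\hat S_i\big]/\varsigma.
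\]
Draw $\bth$ from $p(\bth)=\prod_i\kappa^{-1}\cos^2(\pi\theta_i/(2\kappa))$, whose Fisher information is $\pi^2/\kappa^2$ per coordinate. Since $p$ vanishes on the boundary of the cube, $\partial_{\theta_i}[p(\bth)(\E_{\bth}\hat w_i-\theta_i)]$ integrates to zero. Hence
\begin{equation}\label{eq:vt}
\E\big[(\hat w_i-\theta_i)(\hat S_i/\varsigma+\partial_{\theta_i}\ln p)\big]=1.
\end{equation}
The two terms of the second factor are uncorrelated. Summing over $i$ and applying the Cauchy--Schwarz inequality gives
\[
\E\|\hat\w-\bth\|^2\ge\frac{d\varsigma^2}{\E\,\cI(\bth)+\pi^2\varsigma^2/\kappa^2}.
\]
The lemma follows because $\frac\mu2d\varsigma^2=\frac{\sigma^2}{2\mu}$ and $\pi^2\varsigma^2/\kappa^2=D_0$.

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}
\emph{1) Separating the devices:} Fix the shared randomness and the paths $\bW_1,\dots,\bW_K$. The density of the outputs in slots $1,\dots,j$ is then a product of Gaussian densities, one for each device and slot. For fixed outputs, the factors of device $k$ depend only on the path of $\bW_k$ over $[0,n_{k,j-1}]$. By Bayes' rule, two facts hold conditionally on $\cY_j$:
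\begin{itemize}
\item[(a)] the paths $\bW_1,\dots,\bW_K$ are independent;
\item[(b)] the increments of $\bW_k$ after $n_{k,j-1}$ form a Brownian motion that is independent of the earlier path.
\end{itemize}
Write $\mathrm{mmse}(\bV)=\E\|\bV-\E[\bV\mid\cY_J]\|^2$. We have $d\,\cI=\E\|\bS\|^2-\mathrm{mmse}(\bS)$, so (a) and (b) give
\begin{equation}\label{eq:sep}
\cI=\sum_k\Big(\E n_{k,J}-\frac1d\,\mathrm{mmse}\big(\bW_k(n_{k,J})\big)\Big).
\end{equation}
We now fix a device and drop the index $k$.

\emph{2) Evolution of the entropy power:} For a vector $\bV\in\mathbb{R}^d$ with differential entropy $\mathsf{h}(\bV)$, the entropy power is $e^{2\mathsf{h}(\bV)/d}/(2\pi e)$. It is at most $\E\|\bV-\E\bV\|^2/d$. By the entropy power inequality, adding an independent $\mathcal{N}(\mathbf{0},a\mathbf{I})$ vector increases it by at least $a$ \cite{cover}.

Let $\mathbf{G}\sim\mathcal{N}(\mathbf{0},\epsilon\mathbf{I})$ be independent of everything else, and put $\bV_j=\bW(n_j)+\mathbf{G}$. Let $m_j$ and $m_j^-$ be the entropy powers of the conditional laws of $\bV_j$ and $\bV_{j-1}$, respectively, given $\cY_j$. These random variables are at least $\epsilon$ and have finite means, so their logarithms are integrable. By (b),
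\begin{equation}\label{eq:epi}
m_j\ge m_j^-+f_j\tau_j.
\end{equation}
Let $\rho_j\ge0$ be $2/d$ times the mutual information between $\bV_{j-1}$ and all outputs $\bY_j$ of slot $j$, computed under the conditional law given $\cY_{j-1}$. Then
\begin{equation}\label{eq:drop}
\E[\ln m_j^-\mid\cY_{j-1}]=\ln m_{j-1}-\rho_j.
\end{equation}
By (a), the outputs of the other devices are conditionally independent of the pair formed by $\bV_{j-1}$ and this device's output. The capacity bound for the Gaussian channel therefore gives
\[
\rho_j\le\frac{2\tau_j}{d}\,r\Big(\frac{s_j}{2\tau_j},\frac{\E[\|\bX_j\|^2\mid\cY_{j-1}]}{\tau_j}\Big).
\]
Since $r$ is concave and nondecreasing, it follows that
\begin{equation}\label{eq:tail}
\sum_{i>j}\E\rho_i\le u(t_j).
\end{equation}

\emph{3) A potential function:} For $m,p\ge0$, let
\[
\Psi(m,p)=\inf_{u\ge0}\{me^{-u}+pu\}.
\]
This function lies in $[0,m]$ and is nondecreasing in $m$. It has three further properties:
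\begin{itemize}
\item[(i)] $\Psi(m+m',p+p')\ge\Psi(m,p)+\Psi(m',p')$, since an infimum of a sum is at least the sum of the infima;
\item[(ii)] $x\mapsto\Psi(e^x,p)$ is convex, since $e^{x-u}+pu$ is jointly convex in $(x,u)$;
\item[(iii)] $\Psi(me^{-\rho},p)\ge\Psi(m,p)-p\rho$ for $\rho\ge0$, by the substitution $u\to u+\rho$.
\end{itemize}
Put $p_j=\xi_1+\dots+\xi_j$ and $p_0=0$. By \eqref{eq:epi} and (i),
\[
\Psi(m_j,p_j)\ge\Psi(m_j^-,p_{j-1})+\Psi(f_j\tau_j,\xi_j).
\]
By Jensen's inequality with (ii), followed by \eqref{eq:drop} and (iii),
\[
\E[\Psi(m_j^-,p_{j-1})\mid\cY_{j-1}]\ge\Psi(m_{j-1}e^{-\rho_j},p_{j-1})\ge\Psi(m_{j-1},p_{j-1})-p_{j-1}\rho_j.
\]
Take expectations and sum over $j$. Using $\sum_jp_{j-1}\rho_j=\sum_j\xi_j\sum_{i>j}\rho_i$ and \eqref{eq:tail}, we get
\[
\frac1d\,\mathrm{mmse}(\bW(n_J))+\epsilon\ge\E m_J\ge\E\Psi(m_J,p_J)\ge\sum_j\big(\E\Psi(f_j\tau_j,\xi_j)-\xi_ju(t_j)\big).
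\]
Let $\epsilon\to0$ and substitute in \eqref{eq:sep}. Since $a-\Psi(a,\xi)=\sup_{u\ge0}\{a(1-e^{-u})-\xi u\}$, this proves \eqref{eq:info}.

\subsection{Proof of Lemma~\ref{lem:quant}}\label{app:quant}
Draw $\lceil e^{\rho m/2}\rceil$ independent uniform unit vectors, and let $\mathbf{o}$ be the one with the largest inner product with $\x\ne\mathbf{0}$. By rotational symmetry, $\E\mathbf{o}=\sqrt c\,\x/\|\x\|$, where $\sqrt c\in[0,1]$ is the expected largest first coordinate among the vectors. Independently, round $\|\x\|$ without bias to an adjacent multiple $R$ of $\zeta$. Then $\E R^2\le\|\x\|^2+\zeta^2$. Hence $Q(\x)=\sqrt c\,R\,\mathbf{o}$, with $Q(\mathbf{0})=\mathbf{0}$, satisfies \eqref{eq:quant}.

Take $0<t<t'<\sqrt{1-e^{-\rho}}$. The first coordinate of a uniform unit vector has density at least $\frac12(1-s^2)^{(m-3)/2}$. It therefore exceeds $t$ with probability at least $\frac12(t'-t)(1-t'^2)^{(m-3)/2}$. The product of this probability and $e^{\rho m/2}$ tends to infinity. So the largest first coordinate exceeds $t$ with probability tending to one, and $\liminf\sqrt c\ge t$.

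\subsection{Proof of Lemma~\ref{lem:stream}}\label{app:stream}
Let $\bet_j=\q_j-c_j\x_j$. It has mean zero given $\x_j$ and the past, and \eqref{eq:quant} gives
\begin{equation}\label{eq:eta}
\E\|\bet_j\|^2\le c_j(1-c_j)\E\|\x_j\|^2+\zeta^2.
\end{equation}
Unrolling $\be_j=(1-c_j)\x_j-\bet_j$, with $\pi_{I+1}=1$, gives
\[
\sum_j\q_j=\sum_j\bS_j-\be_I=\sum_j(1-\pi_j)\bS_j+\sum_j\pi_{j+1}\bet_j.
\]
The mean is $D'\g$. The vectors $\bS_1-a_1\g,\bet_1,\bS_2-a_2\g,\bet_2,\dots$ are martingale differences, so the variance is at most
\begin{equation}\label{eq:var}
\sigma^2\sum_j(1-\pi_j)^2a_j+\sum_j\pi_{j+1}^2\E\|\bet_j\|^2.
\end{equation}
By \eqref{eq:eta}, $\E\|\be_j\|^2\le(1-c_j)\E\|\x_j\|^2+\zeta^2$. Also, $\bS_j$ is independent of $\be_{j-1}$ and $\|\E\be_{j-1}\|\le a\|\g\|$, so
\[
\E\|\x_j\|^2\le\E\|\be_{j-1}\|^2+\sigma^2a_j+3a^2\|\g\|^2.
\]
By induction,
\begin{equation}\label{eq:xj}
\E\|\x_j\|^2\le\sigma^2y_j+j\,(3a^2\|\g\|^2+\zeta^2),\qquad y_1=a_1,\quad y_j=(1-c_{j-1})y_{j-1}+a_j.
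\end{equation}
Now $\pi_jy_j=\sum_{i\le j}\pi_ia_i$ and $\pi_{j+1}^2c_j(1-c_j)=(\pi_{j+1}-\pi_j)\pi_j$. Therefore
\[
\sum_j\pi_{j+1}^2c_j(1-c_j)y_j=\sum_i\pi_ia_i\sum_{j\ge i}(\pi_{j+1}-\pi_j)=\sum_i\pi_i(1-\pi_i)a_i.
\]
Substitute \eqref{eq:eta} and \eqref{eq:xj} in \eqref{eq:var}. The terms proportional to $\sigma^2$ sum to $\sigma^2\sum_j(1-\pi_j)a_j=\sigma^2D'$. The others are at most $C_I(a^2\|\g\|^2+\zeta^2)$.

\subsection{Proof of Theorem~\ref{thm:plan}}\label{app:plan}
For part 1), apply Lemma~\ref{lem:info} with the plan's $B_k,P_k$, and bound $f_{k,j}$ by the plan's speed $f_k$ on slot $j$. With $\xi_{k,j}=f_k\tau_je^{-u_k(t_j)}$, the supremum is attained at $u=u_k(t_j)$. Since $u_k$ is nonincreasing,
\[
\cI\le\sum_{k,j}f_k\tau_j\big(1-e^{-u_k(t_j)}\big)\le D(\Pi),
\]
and Lemma~\ref{lem:vt} applies.

For part 2), write $H=nK$ and $\Lambda=\ln H$. Regularity gives $D(\Pi)=\Theta(H)$, so only the upper bound remains. Fix a small $\delta>0$, and refine the plan's partition into $J\ge4$ fixed slots of length at most $\delta$. Put $\zeta=1/H$ and $M=\lceil4\beta\Lambda/\mu\rceil$. Below, $C$ denotes constants that may depend on $\delta$ but not on $n,K,d$ or the instance. Speeds are rounded down so that each computing interval holds a whole number of evaluations. In steps 1)--4) we suppose that every quantizer output reaches the server intact. Step 5) removes this supposition.

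\emph{1) Short rounds:} Split each of the first and last slots into $2M$ equal parts, used alternately for computing and uploading. In one round, each device averages $\Theta(n/M)$ fresh copies of a random vector with mean $\y$ and variance at most $V$. Each copy takes at most two evaluations. The device pads the average with zeros and cuts it into $M$ blocks of length $\lceil d/M\rceil$. It quantizes one block, chosen uniformly by shared randomness, using a small fixed $\rho>0$.

The server multiplies each received block by $M/c$ and averages over the devices. By \eqref{eq:quant}, the result $\hat\y$ is unbiased, and
\begin{equation}\label{eq:round}
\E\|\hat\y-\y\|^2\le\frac{M}{cK}\Big(\|\y\|^2+\frac{CMV}{n}\Big)+\frac{M^2\zeta^2}{c^2K}\le C\Big(\frac\Lambda K\|\y\|^2+\frac{\Lambda^2}{H}V+\frac1{H^2}\Big).
\end{equation}
Assumption~\ref{as:loss} implies that $F$ is $\beta$-smooth. Hence $\|\nabla F\|^2\le2\beta(F-F^*)$, and for every $\be$,
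\begin{equation}\label{eq:descent}
F\Big(\w-\frac{\nabla F(\w)+\be}{\beta}\Big)\le F(\w)-\frac{\|\nabla F(\w)\|^2}{2\beta}+\frac{\|\be\|^2}{2\beta}.
\end{equation}

\emph{2) Phase I:} Each round uses $\y=\nabla F(\w)$ and $V=\sigma^2$, and moves to $\w^+=\w-\hat\y/\beta$. Eventually $C\Lambda/K\le1/2$ in \eqref{eq:round}. Then \eqref{eq:descent} and the Polyak--{\L}ojasiewicz condition give
\[
\E[F(\w^+)-F^*]\le\Big(1-\frac{\mu}{2\beta}\Big)\E[F(\w)-F^*]+\frac{C\Lambda^2}{H}.
\]
Since $(1-\mu/(2\beta))^M\le H^{-2}$, the resulting point $\w_0$ and its gradient $\g=\nabla F(\w_0)$ satisfy
\begin{equation}\label{eq:warm}
\E[F(\w_0)-F^*]+\E\|\g\|^2\le C\Lambda^2/H.
\end{equation}

\emph{3) Phase II:} In slot $j\in\{2,\dots,J-2\}$, device $k$ sums $\lfloor f_k\tau_j\rfloor$ fresh gradients at $\w_0$. It uploads the corresponding output of \eqref{eq:stream} in slot $j+1$. The parameter $\rho$ for this upload is between $1-2\delta$ and $1-\delta$ times $u_k(t_j)-u_k(t_{j+1})$. By regularity, all these parameters can be taken from one fixed finite set. By Lemma~\ref{lem:quant}, the product $\pi_{k,j}$ for the batch of slot $j$ satisfies, uniformly in $k$,
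\[
\pi_{k,j}\le\exp\big(-(1-2\delta)[u_k(t_j)-u_k(t_{J-1})]\big)+o(1).
\]
Let $\tilde D$ be the sum over devices of the quantities $D'$ in Lemma~\ref{lem:stream}. The $u_k$ are uniformly bounded and Lipschitz, and $f_k=O(n)$. Comparing the sum defining $\tilde D$ with the integral \eqref{eq:D} thus gives
\begin{equation}\label{eq:Dtilde}
\tilde D\ge(1-C_0\delta-o(1))\,D(\Pi),
\end{equation}
with $C_0$ independent of $\delta$. The server divides the sum of all uploads by $\tilde D$ to form $\hat\g$. The devices are independent given $\w_0$, so Lemma~\ref{lem:stream} and \eqref{eq:warm} yield
\begin{equation}\label{eq:ghat}
\E\|\hat\g-\g\|^2\le\frac{\sigma^2}{\tilde D}+\frac{CK(n^2\Lambda^2/H+\zeta^2)}{\tilde D^2}=\frac{\sigma^2}{\tilde D}+o(1/H).
\end{equation}

\emph{4) Phase III:} Round $i$ averages copies of $\nabla\ell(\w_i;z)-\nabla\ell(\w_0;z)$. Both $\|\y\|^2$ and $V$ are then at most $\beta^2\|\w_i-\w_0\|^2$. The step has the form \eqref{eq:descent} with error $\be_i=(\hat\g-\g)+(\hat\y_i-\y_i)$, whose second term has mean zero given the past. Let
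\[
\alpha=\max_{i<M}\E\|\be_i\|^2,\qquad L=\max_{i\le M}\E\|\w_i-\w_0\|^2.
\]
Both are finite by induction on $i$. By \eqref{eq:round} and $\Lambda\le n$,
\begin{equation}\label{eq:alpha}
\alpha\le\E\|\hat\g-\g\|^2+C\big(\Lambda L/K+H^{-2}\big).
\end{equation}
Summing \eqref{eq:descent} over the rounds gives $\sum_{i<M}\E\|\nabla F(\w_i)\|^2\le2\beta\,\E[F(\w_0)-F^*]+M\alpha$. By the Cauchy--Schwarz inequality and \eqref{eq:warm},
\[
L\le\frac{2M}{\beta^2}\sum_{i<M}\big(\E\|\nabla F(\w_i)\|^2+\alpha\big)\le C\big(\Lambda^3/H+\Lambda^2\alpha\big).
\]
Insert this in \eqref{eq:alpha}, and use $\Lambda^4/K\to0$ and \eqref{eq:ghat}. We get $\alpha\le(1+o(1))\sigma^2/\tilde D$. Next, \eqref{eq:descent} gives
\[
\E[F(\w_{i+1})-F^*]\le(1-\mu/\beta)\,\E[F(\w_i)-F^*]+\alpha/(2\beta),
\]
and therefore
\begin{equation}\label{eq:ideal}
\E[F(\w_M)-F^*]\le\frac{C}{H^2}+\frac{\alpha}{2\mu}\le(1+o(1))\frac{\sigma^2}{2\mu\tilde D}.
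\end{equation}

\emph{5) Channel coding:} Cap the integer in each message at $H^5$. There are $O(K\Lambda)$ messages. By \eqref{eq:xj} and the estimates above, every quantized vector in the error-free run has second moment $O(n^2)$. By Markov's inequality, the probability that some cap is exceeded in that run is $O(K\Lambda n^2/H^8)=O(H^{-5})$.

A message of dimension $m$ now has $\rho m/2+O(\Lambda)$ nats, where $m\ge d/M$ and so $m/\Lambda\to\infty$. It has $\Theta(m)$ channel uses, at a signal-to-noise ratio in a fixed compact subset of $(0,\infty)$. Its rate is eventually at most $1-\delta/2$ times capacity, provided that $\rho$ in step 1) is small enough. Under these conditions, there are codes whose codewords all meet the energy constraint and whose maximal error probability is $e^{-\Omega(m)}$ \cite[Ch.~7]{gallager}. The resulting protocol obeys the plan, and it agrees with the error-free run except with probability $O(H^{-5})$.

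The output has norm at most $H$, so by smoothness its excess loss is always $O(H^2)$. Disagreement thus adds $O(H^{-3})$ to the risk. In the error-free run each of the $2M$ steps has bounded second moment, so $\E\|\w_M\|^2=O(\Lambda^2)$. Replacing $\w_M$ by $\mathbf{0}$ when $\|\w_M\|>H$ therefore adds $O(\Lambda^2/H^2)$. Both additions are $o(1/H)$. Combining \eqref{eq:Dtilde} with \eqref{eq:ideal} and letting $\delta\to0$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
For part 1), fix a protocol and $\bth$. On slot $j$, put $B_k=\E s_{k,j}/(2\tau_j)$ and $P_k=\E\|\bX_{k,j}\|^2/\tau_j$. These functions are feasible for {\bf P1}, and the expected computation energy is at most the corresponding $\Ec$. For $\lambda>0$, apply Lemma~\ref{lem:info} with
\[
\xi_{k,j}=\tfrac23\lambda v_k\tau_j\,\bar\varphi'(u_k(t_j)).
\]
Concavity gives $\varphi(u)\le\bar\varphi(u_k(t_j))+\bar\varphi'(u_k(t_j))(u-u_k(t_j))$. Together with \eqref{eq:young}, this yields
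\[
\cI\le\frac{\Ec}{3\lambda^2}+\frac{2\lambda}{3}\sum_{k,j}v_k\tau_j\bar\varphi(u_k(t_j))\le\frac{\Ec}{3\lambda^2}+\frac{2\lambda}{3}A.
\]
The infimum over $\lambda$ is $(\Ec)^{1/3}A^{2/3}\le D^*$, and Lemma~\ref{lem:vt} applies.

For part 2), let $v=\max_kv_k$. The \emph{uniform plan} has $B_k=B/K$ and $P_k=f_k^3/v_k^2=E/(2KT)$. It is regular, so its effective data size is $\Theta(nK)$. By \eqref{eq:holder}, this is a lower bound on $D^*$. Also $D^*\le E^{1/3}(KvT)^{2/3}=\Theta(nK)$. Hence $D^*=\Theta(nK)$, and a maximizer of {\bf P1} has $A=\Theta(Kv)$. (Appendix~\ref{app:eq} shows independently that a maximizer exists.)

By Theorem~\ref{thm:plan}, it suffices to construct, for each small $\delta>0$, regular plans with energy at most $E$ and $D(\Pi)\ge(1-O(\delta))D^*$. We start from a maximizer.

\emph{1) Discretization:} Use $J=\lceil1/\delta\rceil$ slots of length $\tau=T/J$, and replace $B_k,P_k$ by their averages on each slot. By concavity of $r_k$, the new budgets $u_{k,j}$ at the times $t_j$ are at least the old ones. Since $\bar\varphi(u_k(t))$ is nonincreasing and lies in $[0,1]$,
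\[
\sum_kv_k\tau\sum_{j=1}^J\bar\varphi(u_{k,j})\ge A-Kv\tau.
\]

\emph{2) Splitting each device into options:} For $x\in(0,u^\circ)$, put
\[
u_{k,j}^x=\begin{cases}\max\{u_{k,j},u^\circ\},&u_{k,j}>x,\\0,&u_{k,j}\le x.\end{cases}
\]
This sequence is nonincreasing in $j$ and ends at zero. It is constant across any slot where $u_{k,j}$ is constant. If $x$ is uniform on $(0,u^\circ)$, then
\[
\E u_{k,j}^x=u_{k,j},\qquad \E\varphi(u_{k,j}^x)=\bar\varphi(u_{k,j}).
\]
To realize the sequence, multiply the device's bandwidth and power in slot $j$ by
\[
\frac{u_{k,j-1}^x-u_{k,j}^x}{u_{k,j-1}-u_{k,j}},
\]
with $0/0=0$. This works because $r_k$ is homogeneous, and the multiplier has mean at most one. Each device thus has finitely many options. A mixture of them uses no more resources than before on average, and it replaces $\bar\varphi$ by $\varphi$ without loss.

\emph{3) Choosing one option per device:} Maximize the mean of $\sum_{k,j\ge1}v_k\tau\varphi(u_{k,j}^x)$ over all mixtures, subject to the $J$ bandwidth constraints and to transmit energy at most $E-\Ec$. This linear program has $K$ equality constraints and $J+1$ inequality constraints, besides nonnegativity. An optimal vertex has at most $K+J+1$ positive variables, so at most $J+1$ devices mix their options.

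Silence those devices. Also silence each device that uses bandwidth above $JB/(\delta K)$ in some slot, or transmit energy above $E/(\delta K)$. There are at most $2\delta K$ of these. Each silenced device lowers the objective by at most $vT$. For large $K$, the remaining budgets $u'_{k,j}$ therefore satisfy
\[
A':=\sum_kv_k\tau\sum_{j=1}^J\varphi(u'_{k,j})\ge(1-O(\delta))A.
\]
For fixed $\delta$, all bandwidths and powers are now $O(d)$.

\emph{4) Speeds:} On slot $j$, use \eqref{eq:speed} with $u=u'_{k,j}$ and $\lambda=(\Ec/A')^{1/3}$. The computation energy is $\lambda^3A'=\Ec$. The effective data size is at least $\lambda A'=(\Ec)^{1/3}(A')^{2/3}\ge(1-O(\delta))D^*$. The speeds are $O(n)$, because $(\lambda v)^3=O(dv^2)=O(n^3)$.

\emph{5) Regularity:} Take $1-\delta$ times this plan plus $\delta$ times the uniform plan. The result is regular. It meets the bandwidth constraint, and it meets the energy constraint by convexity. Every speed and every budget retains at least the fraction $1-\delta$ of its value. Hence $D$ retains at least the fraction $(1-\delta)^2$, which completes the construction.

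\subsection{Proof of Proposition~\ref{prop:eq}}\label{app:eq}
Since $\ln(1+x)\le\sqrt x$, we have $r_k^2\le Bh_k^2P_k/N_0$. Along a maximizing sequence, the bandwidths and rates are thus bounded in $L^2[0,T]$, and a subsequence converges weakly. The budgets $u_k(t)$ converge pointwise, so $A$ converges. The power needed for rate $r$ on bandwidth $B_k$ is $N_0B_k(e^{r/B_k}-1)/h_k^2$. Extended to $B_k=0$ by $0$ for $r=0$ and $+\infty$ for $r>0$, it is nonnegative, convex and lower semicontinuous. Its integral is therefore weakly lower semicontinuous, and the limit is a maximizer.

For the characterization, treat the rates as variables subject to $0\le r_k(t)\le r_k(B_k(t),P_k(t))$. The feasible set is convex, and the optimal value is unchanged. The logarithm of the objective is concave in the rates and powers. Its derivative in a direction $(\dot r_k,\dot P_k)$ is
\[
\frac{2}{3A}\sum_kv_k\int_0^T\bar\varphi'(u_k(s))\,\frac2d\int_s^T\dot r_k(t)\,dt\,ds-\frac{1}{3\Ec}\sum_k\int_0^T\dot P_k\,dt
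=\frac1{3\Ec}\sum_k\int_0^T(\omega_k\dot r_k-\dot P_k)\,dt.
\]
The constraint $\Ec\ge0$ is slack. So the point is optimal if and only if, with $\omega_k$ held fixed, it maximizes
\begin{equation}\label{eq:lin}
\sum_k\int_0^T\big(\omega_kr_k(B_k,P_k)-P_k\big)\,dt\quad\text{subject to }\sum_kB_k(t)\le B.
\end{equation}
This problem separates over $t$. Maximizing over $P_k$ gives condition 1) and the value $\nu_kB_k$. Maximizing $\sum_k\nu_kB_k$ then gives condition 2).

Finally, $\max_k\omega_k(t)h_k^2$ is continuous, strictly increasing and zero at $t=0$. It exceeds $N_0$ before time $T$, since otherwise $A=0$. Let $t^\circ$ be the time at which it equals $N_0$.

\subsection{Proof of Proposition~\ref{prop:oneshot}}\label{app:oneshot}
Let $\lambda$ and $A$ belong to the symmetric maximizer, so that $D^*=\lambda A\le\lambda KvT$. Let $L_t$ be the tangent line of $\bar\varphi$ at $u^*(t)$. Compare any plan with the maximizer in \eqref{eq:lin}, and divide by $3\lambda^2$. This gives
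\[
\frac{E-\sum_k\int_0^TP_k\,dt}{3\lambda^2}+\frac{2\lambda v}{3}\sum_k\int_0^TL_t(u_k(t))\,dt\le D^*.
\]
For a one-shot plan, \eqref{eq:young} bounds $D(\Pi)$ by the left side with $L_t(u_k(t))$ replaced by $\varphi(u_k(t))\mathbf{1}\{t<T_k\}$. Before $T_k$ we have $u_k(t)=u_k(0)$, and after $T_k$ we have $L_t(u_k(t))\ge L_t(0)$. Subtracting gives
\[
\frac{D^*-D(\Pi)}{D^*}\ge\frac{2}{3T}\inf_{u\ge0}\int_0^T\min\{L_t(0),\,L_t(u)-\varphi(u)\}\,dt=:c_0.
\]
The integrand lies in $[0,1]$. By strict concavity above $u^\circ$, it is positive whenever $u^*(t)>u^\circ$ and $u^*(t)\ne u$. The function $u^*$ falls continuously from $u^*(0)>u^\circ$ to zero, so for each $u$ such times have positive measure. By dominated convergence, the integral is continuous in $u$ and tends to $\int_0^TL_t(0)\,dt>0$ as $u\to\infty$. Hence $c_0>0$.

If $u^*(0)\le u^\circ$, then $D^*\le(1-e^{-u^\circ})E^{1/3}(KvT)^{2/3}$. On the other hand, let $B/(Kd)$ and $E/(Kd)$ tend to infinity, and spread a small fixed fraction of $E$ evenly as transmit power. Then $u_k(t)\to\infty$ for $t<T$, which shows that $D^*/(E^{1/3}(KvT)^{2/3})\to1$. Thus $u^*(0)>u^\circ$ when both ratios are large.

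\subsection{Proof of Proposition~\ref{prop:wide}}\label{app:wide}
Let $X$ be the total transmit energy. From $\bar\varphi(u)\le\gamma u$ and $r_k\le h_k^2P_k/N_0$, we get $A\le2\gamma\chi TX/(dN_0)$. The product $(E-X)^{1/3}X^{2/3}$ is largest at $X=2E/3$, which gives \eqref{eq:wide}.

For identical devices, give each one bandwidth $B/K$ and energy $2E/(3K)$ during the last $\epsilon$ seconds. As $B\to\infty$, its budget before that interval tends to $4Eh^2/(3KdN_0)\le u^\circ$, where $\bar\varphi$ is linear. Letting $\epsilon\to0$ attains the bound.

\subsection{Proof of Theorem~\ref{thm:layers}}\label{app:layers}
Write $H=nK$. The infimum in the theorem is $\Theta(1/H)$, because $D_l=O(H)$ for every splitting and $D_l=\Theta(H)$ for the equal splitting.

\emph{1) Lower bound:} Use \eqref{eq:hard} with variance $\varsigma_l^2=\sigma_l^2/(\mu^2d_l)$ on the coordinates of layer $l$. Define $\cI_l$ like $\cI$, using only that layer and dividing by $d_l$. A device can ignore extra evaluations, so we may assume that it runs at the deterministic speed of the plan. Identity \eqref{eq:sep} holds for each layer.

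Fix a device, and take $\bV_j$ and $\bY_j$ as in Appendix~\ref{app:info}. Let the superscripts $l$ and $<l$ select layer $l$ and the preceding layers. Using ordinary (averaged) conditional entropy and mutual information, put
\[
m_{j,l}=\frac{1}{2\pi e}\exp\Big(\frac2{d_l}\mathsf{h}(\bV_j^l\mid\bV_j^{<l},\cY_j)\Big),\qquad
\rho_{j,l}=\frac2{d_l}I(\bV_{j-1}^l;\bY_j\mid\bV_{j-1}^{<l},\cY_{j-1}).
\]
The chain rule and the capacity bound give $\sum_ld_l\rho_{j,l}/2\le\tau_jr_k$. Hence some splitting has $r_{k,l}\ge d_l\rho_{j,l}/(2\tau_j)$ on slot $j$.

Conditioning reduces entropy, and the new Brownian increments are independent of the past and across layers. Therefore
\[
\mathsf{h}(\bV_j^l\mid\bV_j^{<l},\cY_j)\ge\mathsf{h}(\bV_j^l\mid\bV_{j-1}^{<l},\cY_j).
\]
Apply the entropy power inequality for each value of the conditioning variables on the right, and average using the convexity of $x\mapsto\ln(e^x+f_k\tau_j)$. This gives
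\[
m_{j,l}\ge m_{j-1,l}\,e^{-\rho_{j,l}}+f_k\tau_j.
\]
Unrolling yields $m_{J,l}\ge\sum_jf_k\tau_je^{-u_{k,l}(t_j)}$. Also $m_{J,l}\le\mathrm{mmse}(\bV_J^l)/d_l$. Let $\epsilon\to0$ along a sequence on which the finitely many slot rates converge. By \eqref{eq:sep}, we get $\cI_l(\bth)\le D_l$ for all $l$, for one splitting that depends on $\bth$ and is constant on each slot.

Each $D_l$ is continuous and concave on the compact convex set of such splittings. The nonnegative vectors dominated by some $(D_l)_l$ thus form a compact convex set. Averaging over the prior of Appendix~\ref{app:vt}, we find a single splitting with $\E\,\cI_l\le D_l$ for all $l$. Summing \eqref{eq:vt} within each layer now shows that the risk is at least
\[
\sum_l\frac{\sigma_l^2}{2\mu\,(D_l+\pi^2\varsigma_l^2/\kappa^2)},\qquad\text{where }\varsigma_l^2/\kappa^2=O(1).
\]
If every $D_l\ge\sqrt H$, the $O(1)$ terms change this sum by a factor $1-o(1)$. Otherwise the sum is $\Omega(H^{-1/2})$, which exceeds the claimed value. This proves the lower bound.

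\emph{2) Upper bound:} Take a splitting within a factor $1+\delta$ of the infimum. It has $D_l=\Theta(H)$ for all $l$. Mix it with the equal splitting, giving the latter weight $\delta$, and average it over the slots of Appendix~\ref{app:plan}. Each $D_l$ loses at most a fraction $O(\delta)$, and all the rates $r_{k,l}$ become $\Theta(d)$.

Run Phase II separately on each layer, with its own normalization. Then \eqref{eq:Dtilde} and \eqref{eq:ghat} apply to each layer and give
\[
\E\|\hat\g-\g\|^2\le(1+O(\delta)+o(1))\sum_l\frac{\sigma_l^2}{D_l}.
\]
The other steps of Appendix~\ref{app:plan} are unchanged, with $\sigma^2=\sum_l\sigma_l^2$ in Phase I. They bound the risk by $(1+o(1))\,\E\|\hat\g-\g\|^2/(2\mu)+o(1/H)$. Letting $\delta\to0$ completes the proof.

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera~y~Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

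\bibitem{zeng}
Q.~Zeng, Y.~Du, K.~Huang, and K.~K. Leung, ``Energy-efficient resource management for federated edge learning with CPU-GPU heterogeneous computing,'' arXiv:2007.07122, 2020.

\bibitem{dinh}
C.~Dinh \emph{et al.}, ``Federated learning over wireless networks: Convergence analysis and resource allocation,'' arXiv:1910.13067, 2019.

\bibitem{yang}
Z.~Yang, M.~Chen, W.~Saad, C.~S. Hong, and M.~Shikh-Bahaei, ``Energy efficient federated learning over wireless communication networks,'' arXiv:1911.02417, 2019.

\bibitem{mo}
X.~Mo and J.~Xu, ``Energy-efficient federated edge learning with joint communication and computation design,'' arXiv:2003.00199, 2020.

\bibitem{duchi}
J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and Y.~Zhang, ``Optimality guarantees for distributed statistical estimation,'' arXiv:1405.0782, 2014.

\bibitem{braverman}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. ACM STOC}, 2016.

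\bibitem{cai}
T.~T. Cai and H.~Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877, 2020.

\bibitem{kipnis}
A.~Kipnis and J.~C. Duchi, ``Mean estimation from adaptive one-bit measurements,'' arXiv:1708.00952, 2017.

\bibitem{barnes}
L.~P. Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.

\bibitem{kim}
M.~Kim, ``Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation,'' arXiv:2606.00703, 2026.

\bibitem{tyurin}
A.~Tyurin, M.~Pozzi, I.~Ilin, and P.~Richt\'arik, ``Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity,'' arXiv:2402.04785, 2024.

\bibitem{oohama}
Y.~Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.

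\bibitem{prabhakaran}
V.~Prabhakaran, D.~Tse, and K.~Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{kostina}
V.~Kostina and B.~Hassibi, ``The CEO problem with inter-block memory,'' arXiv:1910.02534, 2019.

\bibitem{nair}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.

\bibitem{khina}
A.~Khina, V.~Kostina, A.~Khisti, and B.~Hassibi, ``Tracking and control of Gauss--Markov processes over packet-drop channels with acknowledgments,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~2, 2019.

\bibitem{gill}
R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp. 59--79, 1995.

\bibitem{sakrison}
D.~J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, 1968.

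\bibitem{seide}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.

\bibitem{johnson}
R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.

\bibitem{frostig}
R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford, ``Competing with the empirical risk minimizer in a single pass,'' in \emph{Proc. COLT}, 2015.

\bibitem{myerson}
R.~B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol.~6, no.~1, 1981.

\bibitem{yu}
W.~Yu and R.~Lui, ``Dual methods for nonconvex spectrum optimization of multicarrier systems,'' \emph{IEEE Trans. Commun.}, vol.~54, no.~7, 2006.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.

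\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\end{thebibliography}

\end{document}
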